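\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{te}{Theorem}
\newtheorem{lema}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\begin{document}
\title{On Moore Graphs, Cages and the Guaranteed Error Correction Capability of Bit Flipping Decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bit flipping decoding is studied for $\gamma$-left regular LDPC codes with $\gamma\geq 3$ and girth at least $2g\geq 6$. The parallel algorithm is shown to correct every error pattern of weight less than
\[
\min\left\{n_0(\lceil\gamma/2\rceil,g),\ \tfrac12\, n_0(\lfloor\gamma/2\rfloor+1,\,2\lceil g/2\rceil)\right\},
\]
where $n_0$ is the Moore bound. This improves the bound $n_0(\gamma/2,g)/2$ obtained for $\gamma\geq4$ by Chilappagari, Nguyen, Vasi\'c and Marcellin. The gain is exponential in $g$ for fixed odd $\gamma$ and is a factor of up to two for even $\gamma$. The new bound is exact when the corresponding Moore graph exists. Examples are $\gamma=4$ at every girth, and $\gamma=2q+1$, with $q$ a prime power, at girths $10$, $12$, $14$, $16$, $22$ and $24$. For both the serial and the parallel algorithm, the least weight of an uncorrected pattern, taken over all such codes, is shown to be within a factor $\gamma^2/2$ of the order of a $(\lceil\gamma/2\rceil,g)$-cage. Improved Moore-type bounds are also given for the serial algorithm and for generalized LDPC codes.
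\end{abstract}

\begin{IEEEkeywords}
Low-density parity-check codes, bit flipping algorithms, girth, Moore bound, cages, trapping sets
\end{IEEEkeywords}

\section{Introduction}\label{s1}
Bit flipping is the simplest iterative method for decoding the low-density parity-check (LDPC) codes of Gallager \cite{gallager}. Zyablov and Pinsker \cite{zyablov} proved that it corrects a linear number of worst case errors in almost all regular codes of column weight at least five. Sipser and Spielman \cite{spielman} derived such a guarantee from the expansion of the Tanner graph. Burshtein treated random codes of column weight four \cite{burshtein} and, more recently, random generalized LDPC (GLDPC) codes of small column weight \cite{burshtein2}. These results are hard to apply to one particular code, whose expansion is usually unknown. Its column weight and girth are easy to find, so it is natural to ask how many errors these two parameters guarantee.

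Chilappagari, Nguyen, Vasi\'c and Marcellin \cite{cnvm} studied this question for column weight $\gamma\geq4$ and girth $2g$. Their main theorem states that sets of fewer than $n_0(\gamma/2,g)$ variable nodes expand by a factor of $3\gamma/4$, where $n_0$ is the Moore bound. It follows that bit flipping corrects all patterns of weight less than $n_0(\gamma/2,g)/2$. They also constructed codes that fail on $n_c(\lceil\gamma/2\rceil,g)$ errors, where $n_c$ is the order of a cage, and they raised the problem of closing the gap between the two bounds.

Better results are known in special cases. At girth six or more, one round of majority decoding corrects $\lfloor\gamma/2\rfloor$ errors (see Tillich \cite{tillich}). Santini \textit{et al.} \cite{santini} refined the one-round analysis and observed that it improves on \cite{cnvm} only at small girth. For $\gamma=3$, Nguyen, Vasi\'c and Marcellin \cite{nvm} described errors that alternate around a cycle, and noted that the parallel algorithm cannot guarantee $\lceil g/2\rceil$ corrections. We claim no novelty for the values of our main bound at $\gamma=3$ or at girths six and eight. A conference paper of Chen and Lu \cite{chenlu} also concerns this subject; we have not been able to compare its statements with ours. For general $\gamma$ and $g$, the bound of \cite{cnvm} is the best that we know of.

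In this paper we strengthen the decoding guarantee of \cite{cnvm} and close the gap in two senses. Let $\gamma\geq3$ and $g\geq3$. First, we prove that the parallel algorithm corrects every pattern of weight less than
\begin{equation}\label{eqM}
M(\gamma,g)=\min\left\{n_0(\lceil\gamma/2\rceil,g),\ \tfrac12\, n_0(\lfloor\gamma/2\rfloor+1,\,2\lceil g/2\rceil)\right\}.
\end{equation}
The first term corresponds to fixed points of the decoder and the second to oscillations of period two. If the Moore graph belonging to the smaller term exists, then some code fails on exactly $M(\gamma,g)$ errors. Table~\ref{tab} gives numerical values. Second, without any assumption on Moore graphs, we prove that both the serial and the parallel algorithm correct every pattern of weight at most $(2/\gamma^2)\,n_c(\lceil\gamma/2\rceil,g)$. For fixed $\gamma$, the cage upper bound of \cite{cnvm} is therefore tight up to a constant factor at all girths.

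\begin{table}[ht]
\caption{Number of errors that the parallel algorithm is guaranteed to correct: bound of \cite{cnvm} $\to$ Theorem~\ref{main}. A star marks a value proved here to be best possible.}\label{tab}
\centering
\begin{tabular}{c|ccccc}
\hline
girth $2g$ & $10$ & $12$ & $14$ & $16$ & $24$\\ \hline
$\gamma=4$ & $2\to4^*$ & $2\to5^*$ & $3\to6^*$ & $3\to7^*$ & $5\to11^*$\\
$\gamma=5$ & $3\to6^*$ & $4\to6^*$ & $6\to14^*$ & $8\to14^*$ & $20\to62^*$\\
$\gamma=6$ & $4\to9^*$ & $6\to12^*$ & $10\to21$ & $14\to29^*$ & $62\to125^*$\\
$\gamma=7$ & $6\to12^*$ & $9\to12^*$ & $17\to39^*$ & $25\to39^*$ & $162\to363^*$\\
$\gamma=8$ & $8\to16$ & $12\to20^*$ & $26\to52$ & $39\to79^*$ & $363\to727^*$\\ \hline
\end{tabular}
\end{table}

The range of the expansion theorem of \cite{cnvm} cannot be extended in general (see Section~\ref{s4}), so we do not argue through expansion. We apply the Moore bound directly to graphs that record which errors cause which others. From \cite{cnvm} we take the replacement of checks by stars, the use of the irregular Moore bound of Alon, Hoory and Linial \cite{ahl}, and the trapping sets built from regular graphs. One case is handled by counting errors in a computation tree. That method goes back to Gallager \cite{gallager} and to Tanner \cite{tanner}, who obtained bounds on distance and decoding in terms of girth. It was applied to the Gallager A decoder in \cite{part2}.

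Section~\ref{s2} fixes the notation and recalls the earlier bounds. Section~\ref{s3} contains the main theorem and a counterpart for the serial algorithm. Section~\ref{s4} gives the matching failures and the comparison with cages. Section~\ref{s5} treats GLDPC codes, and Section~\ref{s6} lists what remains open.

\section{Preliminaries}\label{s2}
This section collects the terminology for graphs and decoders, together with the results that we use or improve.

\subsection{Graph Theory Notation}
Graphs are finite, simple and nonempty. The order of a graph is its number of nodes. Its girth is the length of a shortest cycle, and is infinite for a forest. A walk is \textit{non-backtracking} if it never reverses the step just taken. A closed non-backtracking walk of length $\ell>0$ contains a cycle of length at most $\ell$. Two distinct non-backtracking walks with the same ends together contain a cycle whose length is at most the sum of their lengths.

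A Tanner graph is a bipartite graph with variable nodes on the left and check nodes on the right. It is $\gamma$-left regular if every variable has degree $\gamma$. It is $(\gamma,\rho)$ regular if, in addition, every check has degree $\rho$. Throughout the paper, $\gamma\geq3$ and $g\geq3$ are integers, $G$ is a $\gamma$-left regular Tanner graph of girth at least $2g$, and
\[
a=\lceil\gamma/2\rceil,\qquad b=\lfloor\gamma/2\rfloor+1,\qquad h=\lceil g/2\rceil .
\]
Thus $a+b=\gamma+1$ and $2\leq a\leq b$, with $a=b$ exactly when $\gamma$ is odd.

\subsection{LDPC Codes and Bit Flipping}
The LDPC code of $G$ consists of the binary assignments to the variables in which the neighbors of every check have even sum. A variable is \textit{corrupt} if its current value differs from the transmitted one. A check is \textit{unsatisfied} exactly when it has an odd number of corrupt neighbors. We call a variable \textit{eligible} if more than half of its checks, that is, at least $b$ of them, are unsatisfied. The two algorithms of \cite{spielman} repeat the following steps until no variable is eligible.
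\begin{itemize}
\item \textbf{Parallel algorithm:} flip all eligible variables at once.
\item \textbf{Serial algorithm:} flip one eligible variable, chosen arbitrarily.
\end{itemize}
The serial algorithm always halts, because each step lowers the number of unsatisfied checks.

\subsection{The Moore Bound and Expansion}
For real $d\geq2$, the Moore bound is
\[
n_0(d,2r+1)=1+d\sum_{i=0}^{r-1}(d-1)^i,\qquad n_0(d,2r)=2\sum_{i=0}^{r-1}(d-1)^i .
\]
For $g\geq 3$, $n_0(d,g)$ is strictly increasing in both arguments.

\begin{te}[\cite{ahl}]\label{ahl}
A graph of girth at least $g$ and average degree at least $d\geq2$ has order at least $n_0(d,g)$.
\end{te}

The result to be improved is the following.

\begin{te}[{\cite[Theorem 3 and Corollary 1]{cnvm}}]\label{old}
Let $\gamma\geq4$. Every nonempty set of $k<n_0(\gamma/2,g)$ variables of $G$ has more than $3\gamma k/4$ neighbors. Consequently, bit flipping corrects every error pattern of weight less than $n_0(\gamma/2,g)/2$.
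\end{te}

\subsection{Decoding Failures}
We describe a run of either algorithm by the sets $S_0,S_1,\ldots$, where $S_i$ is the set of corrupt variables after $i$ steps. If the algorithm halts, the last set is repeated forever.

\begin{defn}
A run \textit{fails} if no $S_i$ is empty, and $S_0$ is then a \textit{failure set}. A nonempty set of corrupt variables on which the decoder flips nothing is a \textit{trapping set}.
\end{defn}

\begin{defn}
Let $\tau_p(\gamma,g)$ be the least size of a failure set of the parallel algorithm, over all $\gamma$-left regular Tanner graphs of girth at least $2g$. Let $\tau_s(\gamma,g)$ be the same quantity for the serial algorithm, with the minimum also taken over all orders of flipping.
\end{defn}

The numbers of corrections guaranteed by column weight and girth alone are thus $\tau_p-1$ and $\tau_s-1$. A failure set can be smaller than every trapping set, since it may grow or oscillate.

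\section{Column Weight, Girth and Error Correction}\label{s3}
We first translate the flipping rule into degree conditions in an auxiliary graph. We then prove the main theorem and its serial counterpart.

\subsection{Definitions}
\begin{defn}
For a variable $v$ and a set $A$ of variables, $d_A(v)$ is the number of checks of $v$ that have a neighbor in $A\setminus\{v\}$.
\end{defn}

\begin{lema}\label{rule}
Let $A$ be the set of corrupt variables. If $v\in A$ is not eligible, then $d_A(v)\geq a$. If $v\notin A$ is eligible, then $d_A(v)\geq b$.
\end{lema}
\begin{proof}
In the first case, $v$ has at least $\gamma-(b-1)=a$ satisfied checks, and each has a second corrupt neighbor. In the second case, $v$ has at least $b$ unsatisfied checks, and each has a corrupt neighbor.
\end{proof}

The next construction is the inverse edge-vertex incidence graph of \cite{cnvm}, with the roots chosen according to an ordering.

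\begin{defn}
Let $W$ be a linearly ordered set of variables. The \textit{root} of a check adjacent to $W$ is its first neighbor in $W$. The graph $H(W)$ has node set $W$. For every such check, it has an edge from the root to each other neighbor of the check in $W$.
\end{defn}

\begin{lema}\label{star}
The graph $H(W)$ is simple and has girth at least $g$. If $A$ is an initial segment of $W$, then every $v\in W$ has at least $d_A(v)$ neighbors in $H(W)$ that belong to $A$.
\end{lema}
\begin{proof}
Two variables share at most one check, so $H(W)$ is simple. Split a cycle of length $\ell$ in $H(W)$ into maximal arcs whose edges come from a single check. There are at least two arcs, because the edges from one check form a star. Replace each arc by the path of length two that joins its ends through its check. The result is a closed non-backtracking walk in $G$ of length at most $2\ell$. Hence $\ell\geq g$.

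Now let $c$ be a check of $v$ with a neighbor $u\in A\setminus\{v\}$. The root $w$ of $c$ does not come after $u$, so $w\in A$. If $w\neq v$, then $c$ gives the edge $vw$. If $w=v$, it gives the edge $vu$. Different checks give different neighbors of $v$.
\end{proof}

\begin{defn}
Let $v$ be a variable, and let $p$ be either a check of $v$ or the symbol $*$. A \textit{child} of $(v,p)$ is a pair $(u,c)$ in which $c\neq p$ is a check of $v$ and $u\neq v$ is a neighbor of $c$. The child \textit{lies in} a set $S$ if $u\in S$. Put $R_0(v,p)=\{v\}$ and
\begin{equation}\label{eqR}
R_j(v,p)=\{v\}\cup\bigcup_{(u,c)\text{ child of }(v,p)}R_{j-1}(u,c).
\end{equation}
\end{defn}

\textit{Note:} If $2j<g$, the union in (\ref{eqR}) is disjoint. Otherwise two distinct non-backtracking walks from $v$, each of length at most $2j$, would have the same end, and $G$ would have a cycle of length at most $4j<2g$.

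\subsection{The Main Theorem}
\begin{te}\label{main}
Let $\gamma\geq3$ and $g\geq3$, and let $G$ be a $\gamma$-left regular Tanner graph of girth at least $2g$. The parallel bit flipping algorithm corrects every error pattern of weight less than
\[
M(\gamma,g)=\min\left\{n_0(a,g),\ \tfrac12 n_0(b,2h)\right\}.
\]
\end{te}
\begin{proof}
Let $|S_0|<M(\gamma,g)$. By Lemma~\ref{rule},
\begin{equation}\label{eqstep}
d_{S_i}(v)\geq a\ \text{ for } v\in S_{i+1}\cap S_i,\qquad d_{S_i}(v)\geq b\ \text{ for } v\in S_{i+1}\setminus S_i .
\end{equation}
We begin by examining a round that does not reduce the number of errors. Suppose that $|S_{i+1}|\geq|S_i|=k\geq1$. Put $A=S_i$ and choose $B\subseteq S_{i+1}$ with $|B|=k$. Order $A\cup B$ with $A$ first, and let $H=H(A\cup B)$. By (\ref{eqstep}) and Lemma~\ref{star}, each node of $B\cap A$ has at least $a$ neighbors in $A$, and each node of $B\setminus A$ has at least $b$. The next two lemmas bound $k$ from below.

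\begin{lema}\label{odd}
If $a=b$, then $k\geq\frac12n_0(b,2h)$.
\end{lema}
\begin{proof}
Let $D$ be the bipartite graph with sides $A\times\{0\}$ and $B\times\{1\}$ in which $(u,0)$ is joined to $(v,1)$ when $uv$ is an edge of $H$. It has $2k$ nodes and at least $bk$ edges.

Two nodes that are two steps apart on a cycle of $D$ are distinct and lie on the same side, so their first coordinates differ. The cycle therefore projects to a closed non-backtracking walk in $H$, and its length is at least $g$. The length is also even, so it is at least $2h$. Theorem~\ref{ahl} gives $2k\geq n_0(b,2h)$.
\end{proof}

\begin{lema}\label{even}
If $a<b$ and $g=2h$, then $k\geq\min\{n_0(a,g),\frac12n_0(b,g)\}$.
\end{lema}
\begin{proof}
Let $x=|B\setminus A|$ and $y=2x/(k+x)\in[0,1]$. The graph $H$ has $k+x$ nodes. It has at least $a(k-x)/2$ edges inside $A$, and at least $bx$ edges between $B\setminus A$ and $A$. Its average degree is therefore at least
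\[
\frac{a(k-x)+2bx}{k+x}=a+(b-a)y .
\]
Put $z=a-1+(b-a)y\in[a-1,b-1]$ and $\lambda=2b-a-1$. Since $k=(1-y/2)(k+x)$, Theorem~\ref{ahl} gives
\[
k\ \geq\ (2-y)\sum_{l=0}^{h-1}z^l\ =\ \frac{\lambda-z}{b-a}\sum_{l=0}^{h-1}z^l\ =:\ \phi(z).
\]
Expanding the product, we have $(b-a)\phi(z)=\lambda+(\lambda-1)\sum_{l=1}^{h-1}z^l-z^h$. Hence
\[
\frac{(b-a)\phi'(z)}{z^{h-1}}=(\lambda-1)\sum_{l=1}^{h-1}l\,z^{l-h}-h .
\]
As $\lambda>1$, the right side is decreasing for $z>0$. So $\phi'$ can change sign only from positive to negative, and the minimum of $\phi$ on $[a-1,b-1]$ is taken at an endpoint. The values there are $\phi(a-1)=n_0(a,g)$ and $\phi(b-1)=\frac12n_0(b,g)$.
\end{proof}

If $a=b$ or $g$ is even, these lemmas show that every round with $0<|S_i|<M(\gamma,g)$ reduces the number of errors. The theorem follows in those cases.

For the remaining case we trace a surviving error back to $S_0$. The next lemma has a parameter $t$ so that it can be reused in Section~\ref{s5}. It finds an initial error for every node of a tree of errors, including the interior nodes, and this is what yields the full Moore bound.

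\begin{lema}\label{tree}
Let $t\geq1$ be an integer. Put $q=(a-1)t$ and $f_i=\sum_{l=0}^{i}q^l$, with $f_{-1}=0$. Put $q_p=q$ if $p$ is a check, and $q_*=at$. Let $S_0,S_1,\ldots$ be any sets of variables with the following property: whenever $v\in S_{i+1}$, every pair $(v,p)$ has at least $q_p$ children in $S_i$, and at least $q_p+1$ if $v\notin S_i$. Then, for $0\leq i\leq j<g/2$, $v\in S_i$ and every $p$,
\[
|S_0\cap R_j(v,p)|\geq1+q_pf_{i-1}.
\]
When $p$ is a check, the right side equals $f_i$.
\end{lema}
\begin{proof}
We use induction on $i$. The case $i=0$ is clear. Let $i\geq1$, and select $q_p$ children of $(v,p)$ in $S_{i-1}$. By induction, each contributes at least $f_{i-1}$ members of $S_0$ to the disjoint union (\ref{eqR}). We need one more member.

If $v\in S_0$, we take $v$. Otherwise let $s\geq1$ be the first index with $v\in S_s$, so that $s\leq i$. Then $(v,p)$ has at least $q_p+1$ children in $S_{s-1}$, and one of them, say $(u,c)$, was not selected. By the induction hypothesis for $s-1$, the set $R_{j-1}(u,c)$ contains a member of $S_0$.
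\end{proof}

Finally, let $a<b$ and $g=2r+1$. Since $b\geq a+1$, (\ref{eqstep}) gives the hypothesis of Lemma~\ref{tree} with $t=1$. If $S_r$ contained a variable $v$, the lemma with $i=j=r$ and $p=*$ would give
\[
|S_0|\geq1+a\sum_{l=0}^{r-1}(a-1)^l=n_0(a,g)\geq M(\gamma,g).
\]
Hence $S_r$ is empty, and the theorem is proved.
\end{proof}

\textit{Remark:} For every $\gamma\geq4$, both terms of $M(\gamma,g)$ exceed $n_0(\gamma/2,g)/2$. For fixed odd $\gamma\geq5$, the ratio of the new bound to the old one has order $\left(\frac{\gamma-1}{\gamma-2}\right)^{g/2}$. For fixed even $\gamma$, the ratio is exactly two for all odd $g$ and all sufficiently large even $g$.

\subsection{The Serial Algorithm}
To treat the serial algorithm, we consider all variables that are ever corrupt, in order of appearance. This way of counting edges is familiar from bootstrap percolation.

\begin{lema}\label{history}
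Consider a failing run of either algorithm. Order $U=\bigcup_iS_i$ by the time of first corruption, breaking ties arbitrarily.
\begin{enumerate}
\item[(i)] Every $v\in U\setminus S_0$ has at least $b$ earlier neighbors in $H(U)$.
\item[(ii)] There is a nonempty $F\subseteq U$ with $d_F(v)\geq a$ for all $v\in F$. In particular, $H(F)$ has minimum degree at least $a$.
\end{enumerate}
\end{lema}
\begin{proof}
(i) The set $A$ of predecessors of $v$ contains every variable that is corrupt just before $v$ is first flipped. So $d_A(v)\geq b$ by Lemma~\ref{rule}, and Lemma~\ref{star} applies.

(ii) Let $F$ consist of the variables that lie in infinitely many $S_i$. Then $F$ is nonempty, and $S_i\subseteq F$ for all large $i$. For the serial algorithm, $F$ is the final set and Lemma~\ref{rule} applies. For the parallel algorithm, given $v\in F$, choose a large $i$ with $v\in S_{i+1}$ and use (\ref{eqstep}). The last assertion is Lemma~\ref{star} with $A=W=F$.
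\end{proof}

\begin{te}\label{serial}
Let $G$ be as in Theorem~\ref{main}. For every order of flipping, the serial algorithm corrects every error pattern of weight less than
\[
\left(1-\frac{a}{2b}\right)n_0(a,g).
\]
If $\gamma=4$, it corrects every error pattern of weight less than $M(4,g)$, which equals $3$ for $g=4$ and equals $g$ otherwise.
\end{te}
\begin{proof}
Consider a failing run with $|S_0|=k$, and put $m=n_0(a,g)$. By Lemma~\ref{history}(ii) and Theorem~\ref{ahl}, $|U|\geq|F|\geq m$. By Lemma~\ref{history}(i), the first $m$ nodes of $H(U)$ span at least $b(m-k)$ edges. They span at most $am/2$ edges, since a larger average degree would force more than $m$ nodes by Theorem~\ref{ahl}. Hence $k\geq(1-\frac{a}{2b})m$.

Now let $\gamma=4$, so that $a=2$ and $b=3$. The set $F$ and the checks with at least two neighbors in $F$ span a subgraph of $G$ of minimum degree at least two. This subgraph contains a cycle. The graph $H(U)$ is obtained from the subgraph formed by $U$ and its checks by contracting the edge from each check to its root. The contracted edges form a forest, so $H(U)$ also contains a cycle.

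If $k\leq2$, then Lemma~\ref{history}(i) forces $U=S_0$, which is too small to contain a cycle. This settles $g\leq4$. Suppose then that $g\geq5$ and $k\leq g-1$. Let $w$ be the first node of $U$ that completes a cycle in $H(U)$, and let $Z$ be the forest spanned by its predecessors. Since $k<g$, we have $w\notin S_0$, and $Z$ contains $S_0$. Moving repeatedly to an earlier neighbor leads from any node of $Z$ to $S_0$. Thus every component of $Z$ meets $S_0$.

We claim that if $Y$ is a subtree of $Z$, then the number of nodes of degree at most two in $Y$ is at most the number of members of $S_0$ in the component of $Z$ containing $Y$. Let $v$ be such a node. If $v\in S_0$, assign $v$ to itself. Otherwise $v$ has three earlier neighbors, so one of them is joined to $v$ by an edge outside $Y$. Take that edge, continue through earlier neighbors until $S_0$ is reached, and assign the last node to $v$. As $Z$ is a forest, this path never returns to $Y$, and the paths from different nodes of $Y$ are disjoint. The assignment is injective, which proves the claim.

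Deleting $w$ from a cycle that it completes leaves a path in $Z$ with at least $g-1\geq k$ nodes. By the claim, the component of this path contains all of $S_0$. Hence $Z$ is connected. Three earlier neighbors of $w$ are at pairwise distance at least $g-2$ in $Z$. The smallest subtree containing them has at least $3(g-2)/2$ edges, and at most one of its nodes has degree greater than two. The claim now gives $3(g-2)/2\leq k\leq g-1$. This means $g\leq4$, a contradiction.
\end{proof}

\textit{Remark:} The first bound in Theorem~\ref{serial} exceeds that of Theorem~\ref{old} for every $\gamma\geq4$. It equals $M(\gamma,g)$ when $\gamma$ is odd and $g$ is even.

\section{Cage Graphs and Failure Sets}\label{s4}
In this section we construct failure sets and identify cases in which the bounds of Section~\ref{s3} are exact. We then show that cages determine $\tau_p$ and $\tau_s$ up to a factor that depends only on $\gamma$.

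\begin{defn}
Let $n_c(d,g)$ be the least order of a $d$-regular graph of girth at least $g$. Let $n_{\rm bip}(d,g)$ be the least order of such a graph that is also bipartite.
\end{defn}

The order of a cage increases with the girth, so $n_c(d,g)$ is the order of a $(d,g)$-cage \cite{cage}. The following lemma lets us place our examples in regular codes of any row weight.

\begin{lema}\label{complete}
Let $\rho\geq2$, and let $X$ be a $\gamma$-left regular Tanner graph of girth at least $2g$ whose checks have degree at most $\rho$. Then $X$ is contained in a $(\gamma,\rho)$ regular Tanner graph of girth at least $2g$ in which each variable outside $X$ is adjacent to at most one check of $X$.
\end{lema}
\begin{proof}
There is a $(\gamma,\rho)$ regular bipartite graph of girth at least $2g$ \cite{furedi}. Delete one of its checks and call the result $\Gamma$. The former neighbors $w_1,\ldots,w_\rho$ of that check are at pairwise distance at least $2g-2$ in $\Gamma$.

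Take disjoint copies $X_1=X,X_2,\ldots,X_\rho$ of $X$. For each check $c$ of $X$, take $\rho-\deg c$ new copies of $\Gamma$. In each of them, join $w_i$ to the copy of $c$ in $X_i$, for $1\leq i\leq\rho$. The resulting graph is $(\gamma,\rho)$ regular, and each variable receives at most one new edge. A cycle that uses a new edge crosses a copy of $\Gamma$ between two different nodes $w_i$. Its length is therefore at least $2g$.
\end{proof}

The first construction in the next theorem is that of \cite{cnvm}. The second extends the alternating cycle of \cite{nvm} to all column weights.

\begin{te}\label{upper}
Both $\tau_p(\gamma,g)$ and $\tau_s(\gamma,g)$ are at most
\[
\min\left\{n_c(a,g),\ \tfrac12n_{\rm bip}(b,2h)\right\}.
\]
For every $\rho\geq2$, a failure set of this size occurs in a $(\gamma,\rho)$ regular code of girth at least $2g$.
\end{te}
\begin{proof}
Let $K$ be a $d$-regular graph of girth at least $g$, with $d\leq\gamma$. Regard its nodes as variables, place a check on each edge, and attach $\gamma-d$ pendant checks to each variable. Complete this graph $X$ by Lemma~\ref{complete}. While all corrupt variables lie in $X$, a variable outside $X$ has at most one unsatisfied check and is not eligible.

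Take $d=a$ and corrupt all nodes of $K$. Each has $\gamma-a=b-1$ unsatisfied checks, so they form a trapping set.

Next take $d=b$, with $K$ bipartite. Its sides $L$ and $L'$ have equal size. Corrupt $L$. Each node of $L$ has $\gamma$ unsatisfied checks, and each node of $L'$ has $b$. The parallel algorithm therefore alternates between $L$ and $L'$ forever. The serial algorithm may flip the nodes of $L'$ one after another, since no two of them share a check. Every node of $K$ is then corrupt and has $\gamma-b<b$ unsatisfied checks, so the algorithm halts in a trapping set.
\end{proof}

A \textit{Moore graph} is a $d$-regular graph of girth $g$ and order $n_0(d,g)$. Those of even girth are bipartite. Moore graphs exist for $d=2$, for $g\in\{3,4\}$, for $g=5$ with $d\in\{3,7\}$, and for $g\in\{6,8,12\}$ when $d-1$ is a prime power \cite{cage}.

\begin{cor}\label{exact}
If a Moore graph exists for a term that attains the minimum in (\ref{eqM}), then $\tau_p(\gamma,g)=M(\gamma,g)$. In particular:
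\begin{enumerate}
\item[(i)] $\tau_p(3,g)=\lceil g/2\rceil$, $\tau_p(4,4)=3$, and $\tau_p(4,g)=g$ for $g\neq4$.
\item[(ii)] If $q$ is a prime power and $g\in\{5,6,7,8,11,12\}$, then
\[
\tau_p(2q+1,g)=1+q+\cdots+q^{\lceil g/2\rceil-1}.
\]
\item[(iii)] If $q\geq3$ is a prime power, then $\tau_p(2q,6)=q^2+q+1$.
\end{enumerate}
Moreover, $\tau_s=\tau_p$ in case (i), and in case (ii) when $g$ is even.
\end{cor}
\begin{proof}
Under the hypothesis, the upper bound of Theorem~\ref{upper} equals the lower bound of Theorem~\ref{main}. In (i), the required Moore graphs are cycles and $K_{3,3}$. In (ii), $a=b=q+1$ and the second term of (\ref{eqM}) is the smaller. In (iii), $b=q+1$ and the second term is again the smaller, because $q^2+q+1\leq2(q^2-q+1)$. The statement about $\tau_s$ follows from Theorems~\ref{serial} and~\ref{upper}.
\end{proof}

\textit{Remarks:}
\begin{enumerate}
\item Let $\gamma$ be even and let $K$ be a Moore graph of degree $\gamma/2$ and girth $g$. The graph $X$ above has $k=n_0(\gamma/2,g)$ variables and exactly $3\gamma k/4$ checks. So the range of $k$ in the expansion statement of Theorem~\ref{old} cannot be extended in this case, although the decoding guarantee can be improved.
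\item The proofs of Theorems~\ref{main} and~\ref{upper} use only $a+b=\gamma+1$ and $2\leq a\leq b$. They remain valid for any integer flipping threshold $b$ with $\gamma/2<b<\gamma$, if we put $a=\gamma+1-b$. At girth eight, the least size of a failure set of the parallel algorithm is then exactly $\min\{2a,b\}$. The threshold $b=\lfloor2(\gamma+1)/3\rfloor$ thus guarantees $\lfloor(2\gamma-1)/3\rfloor$ corrections, against $\lfloor\gamma/2\rfloor$ for the majority rule.
\end{enumerate}

Moore graphs are rare, and in general a cage may be much larger than the Moore bound. The next theorem compares the decoder with the cage itself.

\begin{te}\label{cagethm}
For all $\gamma\geq3$ and $g\geq3$, and for $\tau=\tau_p(\gamma,g)$ or $\tau=\tau_s(\gamma,g)$,
\[
\frac{2}{\gamma^2}\,n_c(a,g)<\frac{n_c(a,g)}{2a(a-1)}\leq\tau\leq n_c(a,g).
\]
\end{te}
\begin{proof}
The first inequality holds because $2a(a-1)\leq(\gamma^2-1)/2$, and the last is part of Theorem~\ref{upper}. For the middle one, we must obtain a small regular graph from a failing run. A graph of minimum degree $a$ need not have an $a$-regular subgraph, so we use a construction similar to a graph covering.

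\begin{lema}\label{regular}
Let $H$ have order $m$ and girth at least $g$. If $H$ has minimum degree at least $a$, or has at least $(a-1)m$ edges, then $n_c(a,g)\leq2(a-1)m$.
\end{lema}
\begin{proof}
Suppose that a graph on at most $m$ nodes has no subgraph of minimum degree at least $a$. Deleting nodes of degree less than $a$ one at a time shows that it has at most $(a-1)(m-1)$ edges. So, under either hypothesis, $H$ has a subgraph of minimum degree at least $a$. Let $H'$ be a minimal one, and let $e$ be its number of edges. Deleting any edge of $H'$ leaves no such subgraph. Hence
\[
e\leq(a-1)(m-1)+1\leq(a-1)m .
\]

For each node $v$ of $H'$, of degree $d_v\geq a$, number the edges at $v$ modulo $d_v$. Create $d_v$ copies of $v$, and assign to the $i$th copy the $a$ distinct edges $i,i+1,\ldots,i+a-1$. Each edge $uv$ is then assigned to exactly $a$ copies of $u$ and exactly $a$ copies of $v$. Join these two sets of copies by a perfect matching.

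The result is a simple $a$-regular graph of order $\sum_vd_v=2e$. Distinct edges at any one of its nodes come from distinct edges of $H'$. Every cycle therefore projects to a closed non-backtracking walk in $H'$, and has length at least $g$.
\end{proof}

Consider a failing run of either algorithm with $|S_0|=k$, and let $U$ and $F$ be as in Lemma~\ref{history}. If $|U|\leq ak$, then $H(F)$ has at most $ak$ nodes and minimum degree at least $a$. If $|U|>ak$, then the first $ak$ nodes of $H(U)$ span at least $b(ak-k)\geq(a-1)ak$ edges. In both cases Lemma~\ref{regular} gives $n_c(a,g)\leq2(a-1)ak$.
\end{proof}

\section{Generalized LDPC Codes}\label{s5}
Lemma~\ref{tree} also applies to the GLDPC codes of Tanner \cite{tanner}. We recall the decoder, prove a lower bound, and show when the bound is attained.

\subsection{The Decoding Algorithm}
Let $G$ be $(\gamma,\rho)$ regular. Let $\mathcal S$ be a binary linear code of length $\rho$ and minimum distance at least $2t+1$, where $t\geq1$. Fix an ordering of the neighbors of each check. The code $\mathcal C(G,\mathcal S)$ consists of the assignments in which every check sees a word of $\mathcal S$.

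We use the parallel algorithm analyzed in \cite{cnvm}. In each round, every check looks for the word of $\mathcal S$ nearest to the word it sees. If the nearest word is unique, the check sends a flip message to each variable that disagrees with it. A variable flips when it receives at least $b$ flip messages. We call a check \textit{heavy} if it has more than $t$ corrupt neighbors. A check that is not heavy sends flip messages to exactly its corrupt neighbors.

\subsection{Girth and Error Correction Capability}
\begin{te}\label{gldpc}
Let $\gamma\geq3$, let $G$ have girth at least $2g\geq6$, and put $q=(a-1)t$ and $r=\lfloor g/2\rfloor$. Within $r$ rounds, the parallel algorithm for $\mathcal C(G,\mathcal S)$ corrects every error pattern of weight less than
\[
N(\gamma,t,g)=\begin{cases}1+at\sum_{l=0}^{r-1}q^l,& g\text{ odd},\\[1mm] (t+1)\sum_{l=0}^{r-1}q^l,& g\text{ even}.\end{cases}
\]
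\end{te}
\begin{proof}
A corrupt variable that stays corrupt has at least $a$ heavy checks, and each has at least $t$ other corrupt neighbors. A correct variable that becomes corrupt has at least $b\geq a$ heavy checks, and each has at least $t+1$ corrupt neighbors. Since $(a-1)(t+1)\geq q+1$ and $a(t+1)\geq at+1$, the hypothesis of Lemma~\ref{tree} holds.

Suppose that $S_r$ is nonempty. If $g=2r+1$, the lemma with $i=j=r$ and $p=*$ gives $|S_0|\geq1+atf_{r-1}$.

If $g=2r$, some check $c$ has at least $t+1$ neighbors in $S_{r-1}$, since otherwise round $r$ would leave no errors. For each such neighbor $u$, the lemma gives $|S_0\cap R_{r-1}(u,c)|\geq f_{r-1}$. These sets are disjoint, because a common member would yield a cycle of length at most $2(2r-1)<2g$. Hence $|S_0|\geq(t+1)f_{r-1}$.
\end{proof}

\textit{Remark:} The corresponding bound in \cite[Corollary 2]{cnvm} is $n_0(d,g)$ with $d=\gamma t/(t+1)$, and it requires $d\geq2$. We have $d\leq at$ and
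\[
q-(d-1)\geq(t-1)\left(\frac{at}{t+1}-1\right)\geq0,
\]
so $N(\gamma,t,g)\geq n_0(d,g)$. Unless $t=1$ and $\gamma$ is even, we have $q>d-1$, and the ratio of the two bounds grows exponentially in $g$.

\subsection{Trapping Sets Attaining the Bound}
The trapping sets of \cite[Section V]{cnvm} show that Theorem~\ref{gldpc} can be exact.

\begin{cor}
Suppose that $\mathcal S$ has minimum distance exactly $2t+1$. Suppose also that there is an $(a,t+1)$ regular Tanner graph $Y$ of girth at least $2g$ with $N(\gamma,t,g)$ variables. Then some code $\mathcal C(G,\mathcal S)$ of column weight $\gamma$ and girth at least $2g$ has a trapping set of size $N(\gamma,t,g)$.
\end{cor}
\begin{proof}
Attach $\gamma-a$ pendant checks to each variable of $Y$ and apply Lemma~\ref{complete}. Fix a word $\mathbf z\in\mathcal S$ of weight $2t+1$. At each check of $Y$, place its $t+1$ neighbors from $Y$ in the support of $\mathbf z$. Transmit the zero word and corrupt the variables of $Y$.

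Each check of $Y$ sees a word at distance $t$ from $\mathbf z$. It decodes to $\mathbf z$ and sends no flip message into $Y$. A variable of $Y$ therefore receives $\gamma-a<b$ flip messages, and any other variable receives at most one. No variable flips.
\end{proof}

For $g=3$, one can take for $Y$ the incidence graph of a Steiner system $S(2,t+1,at+1)$, when it exists. For even $g$, one can take that of a generalized $g$-gon of order $(t,a-1)$, when it exists. For example, let $\gamma=5$ and let $\mathcal S$ have minimum distance five. The generalized quadrangle and hexagon of order $(2,2)$ show that the guaranteed number of corrections is exactly $14$ at girth eight and $62$ at girth twelve. The bound of \cite{cnvm} gives $6$ and $17$.

\section{Concluding Remarks}\label{s6}
For LDPC codes, the number of errors that column weight and girth guarantee under parallel bit flipping is determined exactly whenever the relevant Moore graph exists. For all $\gamma\geq3$ and $g\geq3$, and for both algorithms, the least size of a failure set is within a factor $\gamma^2/2$ of the order of a cage. For fixed $\gamma$, finding its rate of growth in the girth is therefore equivalent to finding that of the $(\lceil\gamma/2\rceil,g)$-cages, which is an open problem in extremal graph theory when $\gamma\geq5$.

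Two questions about the decoders remain. We do not know whether the factor $2a(a-1)$ in Theorem~\ref{cagethm} can be replaced by an absolute constant. Also, for $\gamma\geq5$ our Moore-type bound for the serial algorithm can be smaller than $M(\gamma,g)$ when $\gamma$ is even or $g$ is odd, and we have not determined $\tau_s$ exactly in those cases.

\end{document}
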